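# Discount Functions That Admit Asymptotically Optimal Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is generally held that no deterministic agent can be strongly asymptotically optimal in the class of all computable environments. We prove that for a computable discount function such an agent exists if and only if the sum of the discounts is Martin-Löf random. One also exists for the universal discount $2^{-K(t)}$. For computable discounting, a weakly asymptotically optimal deterministic agent exists if and only if the sum is random or the effective horizon is sublinear.

**Contents.** 1 Introduction · 2 Notation and Definitions · 3 Classification of Discount Functions · 4 Non-Existence Results · 5 Existence of Strong Asymptotically Optimal Policies · 6 Existence for Sublinear Horizons · 7 Discussion · A Technical Proofs · B Table of Notation

## 1 Introduction

A general learning agent should eventually act as well as an agent that knew its environment from the start. The obstacle is exploration. An agent that stops exploring may miss an opportunity that appears later, while an agent that never stops seems bound to keep making costly mistakes.

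Lattimore and Hutter [LH11] made this precise for deterministic computable environments. They call an agent *strongly* asymptotically optimal if the gap between its value and the optimal value tends to zero, and *weakly* asymptotically optimal if the average gap does. Their Theorem 8 states that the strong version is impossible for every computable discount function, and the weak version for $\gamma_t=1/(t(t+1))$. They obtain the weak version for geometric discounting, and ask for a classification of the discount functions that permit it.

Later positive results either relax the criterion or randomise the agent. Bayesian agents do not explore enough [Ors13], but added exploration or optimism gives weak optimality under horizon conditions [Lat13, SH15]. Thompson sampling is asymptotically optimal in mean [LLOH16]. Cohen, Catt and Hutter [CCH19] obtain strong optimality for bounded horizons, using a stochastic policy whose exploration probability tends to zero. Both of the last two papers treat the deterministic case as settled in the negative.

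We show that deterministic agents can succeed, and determine when.

1. For computable $\gamma$, a deterministic strongly asymptotically optimal agent exists exactly when $\sum_t\gamma_t$ is Martin-Löf random. Equivalently, the tails of $\gamma$ decay as slowly as those of a computable discount function can.
2. Such an agent also exists for Hutter's universal discount $\gamma_t=2^{-K(t)}$ [Hut04].
3. For computable $\gamma$, a deterministic weakly asymptotically optimal agent exists exactly when the sum is random or the effective horizon is sublinear.

The first result shows that Part 1 of Theorem 8 in [LH11] is false as stated. Its proof uses a computable effective horizon, which a computable discount function need not have. The second confirms the suggestion in [LH11] that some incomputable discount function permits strong optimality. The third answers their classification question for all computable discount functions.

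Our agent explores forever, yet the value it actually receives converges to the optimal value. One reason is that any experiment of computably bounded length is negligible compared with its horizon. This is not enough, because a short experiment can have lasting consequences and we make no recoverability assumption. The main work is to steer the agent, at vanishing cost, to histories where those consequences are also negligible.

## 2 Notation and Definitions

We follow [LH11], except that time starts at $0$.

**Strings.** The length of a string $g$ is $|g|$. We write $g\preceq h$ if $g$ is a prefix of $h$, and then call $h$ an extension of $g$. Equality is allowed. A set is *c.e.* if it is computably enumerable and *co-c.e.* if its complement is.

**Discounting.** A *discount function* is a sequence $\gamma_t\ge0$ with $0<\Gamma_t<\infty$ for all $t$, where

$$\Gamma_t:=\sum_{s\ge t}\gamma_s,\qquad S_t:=\sum_{s<t}\gamma_s,\qquad H_t(p):=\min\{h:\Gamma_{t+h+1}<(1-p)\Gamma_t\}.$$

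The *weight* of $A\subseteq\mathbb N$ is $\gamma(A):=\sum_{s\in A}\gamma_s$. The discount function is *computable* if $\gamma_t$ is a computable real uniformly in $t$. In that case $\Gamma_t$ can be approximated from below, but need not be computable. The horizon is *sublinear* if $H_t(p)=o(t)$ for all $p\in(0,1)$. Equivalently,

$$\Gamma_t/\Gamma_{\lfloor at\rfloor}\to0\quad\text{for all }a\in(0,1).\tag{1}$$

**Environments and Optimality.** The action set $\mathcal Y$ is finite with at least two elements. A percept consists of an observation from a finite set and a reward in $[0,1]$. A deterministic environment maps each non-empty action string to the percept following its last action. It is computable if the observation can be computed and the reward can be computed to any precision. Let $\mathcal M=\{\mu_1,\mu_2,\dots\}$ be the class of all such computable environments.

A *policy* maps histories to actions. **All policies in this paper are deterministic.** After a history of length $t$, the value $V^\pi_\mu$ is $\Gamma_t^{-1}\sum_{s\ge t}\gamma_sr_s$, where the rewards come from following $\pi$ in $\mu$. The optimal value is $V_\mu^*:=\sup_\pi V^\pi_\mu$, and the supremum is attained by compactness. The *gap* $\Delta_t$ is $V^*_\mu-V^\pi_\mu$ evaluated at the history of length $t$ generated by $\pi$ and $\mu$.

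We also consider the class $\mathcal M_{\rm st}$ of stochastic environments with computable conditional percept probabilities. Here the percept set $\mathcal X$ is fixed and finite, and includes the rewards $0,\frac12,1$. Values are conditional expectations and $\Delta_t$ is a random variable.

**Definition 1 (Asymptotic Optimality).** A policy is *strongly asymptotically optimal* if $\Delta_t\to0$ in every $\mu\in\mathcal M$. It is *weakly asymptotically optimal* if $\frac1n\sum_{t<n}\Delta_t\to0$ in every $\mu\in\mathcal M$. It is *asymptotically optimal in mean* if $\mathbf E\Delta_t\to0$ in every $\mu\in\mathcal M_{\rm st}$.

**Randomness.** A *Martin-Löf test* is a sequence $(U_n)$ of uniformly c.e. unions of open rational intervals, with $U_n$ of measure at most $2^{-n}$. A real is *Martin-Löf random* if it lies outside $\bigcap_nU_n$ for every test. Prefix complexity is denoted by $K$; see [LV08].

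**Definition 2 (Maximal Discount Function).** A discount function is *maximal* if $\sum_{s\ge t}\beta_s=O(\Gamma_t)$ for every computable summable sequence $\beta$ of non-negative rationals.

**Lemma 3.** *For every computable discount function $\gamma$ there is a computable rational-valued discount function $\gamma'$ with $\sum_{s\ge t}|\gamma_s-\gamma'_s|\le2^{-t-1}\Gamma_t$ for all $t$.*

*Proof.* Search for a rational $a_s$ with $0<a_s\le\Gamma_s$. Compute a rational $\gamma'_s\ge0$ within $2^{-s-2}a_s$ of $\gamma_s$. ∎

Replacing $\gamma$ by $\gamma'$ changes all values at time $t$ by $o(1)$ uniformly. It changes $\Gamma_t$ by a factor $1+o(1)$ and $\Gamma_0$ by a computable real. Optimality, maximality, condition (1) and the randomness of $\Gamma_0$ are therefore unaffected. In proofs we may assume that computable discount functions are rational-valued.

**Lemma 4.** *If $\gamma$ is computable and $\Gamma_0$ is Martin-Löf random, then $\gamma$ is maximal.*

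This is a form of the Kučera–Slaman theorem [KS01]. Its converse is also classical [CHKW01]; see [BS11] for an exposition. The appendix contains the short proof of Lemma 4.

## 3 Classification of Discount Functions

**Theorem 5.** *Let $\gamma$ be a computable discount function. The following are equivalent.*

1. *There is a strongly asymptotically optimal policy.*
2. *There is a policy that is asymptotically optimal in mean.*
3. *$\Gamma_0$ is Martin-Löf random.*
4. *$\gamma$ is maximal.*

*There is a weakly asymptotically optimal policy if and only if these conditions hold or the horizon is sublinear.*

*Proof.* Theorem 6 below shows that each of 1 and 2 implies 3. Lemma 4 shows that 3 implies 4, and Theorem 7 that 4 implies 1 and 2. In the last statement, necessity is Part 2 of Theorem 6. Sufficiency follows from Theorem 14 and the fact that strong optimality implies weak optimality. ∎

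For an example, enumerate without repetition the halting programs $p_0,p_1,\dots$ of an optimal prefix machine and let $\gamma_t=2^{-|p_t|}$. This is computable, and its sum is Chaitin's random number $\Omega$ [Cha75]. The discount function $\sum_{s\ge t}\gamma_s/(s+1)$ is computable, positive and non-increasing, and has the same sum.

## 4 Non-Existence Results

**Theorem 6.** *Let $\gamma$ be computable and suppose $\Gamma_0$ is not Martin-Löf random.*

1. *No policy is strongly asymptotically optimal.*
2. *If the horizon is not sublinear, then no policy is weakly asymptotically optimal.*

*The counterexamples are deterministic environments with rewards in $\{0,\frac12,1\}$.*

As in [LH11], one environment punishes exploration and another punishes its absence. The new difficulty is to make a punishment cover much of a horizon that cannot be computed. It must also end, because an agent punished forever is trivially optimal. A Martin-Löf test supplies such punishments, through a construction used in [BS11, Theorem 12].

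*Proof.* Let $(U_n)$ be a test with $\Gamma_0\in\bigcap_nU_n$. Given $\tau$, search for $n$ with $2^{-n}<\Gamma_\tau/2$ and define

$$B_\tau:=\{s\ge\tau:\ [S_s,S_{s+1}]\text{ lies in no interval enumerated into }U_n\text{ by stage }s\}.$$

Membership in $B_\tau$ is computable uniformly in $\tau$. The set is finite because $S_s\to\Gamma_0\in U_n$. The steps $s\ge\tau$ outside it have weight at most the measure of $U_n$. Hence

$$\gamma(B_\tau)\ge\Gamma_\tau/2.\tag{2}$$

Let $F\subseteq\mathbb N$ be infinite and computable, and fix an action called *down*. The environment $\mu$ keeps an increasing list of times, initially empty. At step $s$ it applies the first applicable rule.

- If $s\in B_\tau$ for some listed $\tau$, it takes the earliest such $\tau$, deletes all later entries, and pays $0$.
- If $s\in F$ and the action is *down*, it appends $s$ to the list and pays $0$. We call this a *trial*.
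- Otherwise it pays $\frac12$.

We claim that for every policy $\pi$ there is a computable environment in which

$$\Delta_\tau\ge\tfrac14\quad\text{for infinitely many }\tau\in F.\tag{3}$$

Call the list *expired* at time $s$ if $B_\tau\subseteq[0,s)$ for every listed $\tau$. At such a time $V^*_\mu=\frac12$. Suppose a trial occurs at time $\tau$ with an expired list $\sigma$. The entries of $\sigma$ never again trigger the first rule, so $\tau$ is never deleted. Every step of $B_\tau$ therefore pays $0$, and $\Delta_\tau\ge\frac14$ by (2). After step $\max(B_\tau\cup\{\tau\})$ the list is exactly $\sigma\tau$. It is then expired and stays so until the next trial.

The initial list is expired. So if $\pi$ makes infinitely many trials in $\mu$, infinitely many occur with an expired list, and (3) holds in $\mu$.

Otherwise all trials occur before some time $T$. Let $\nu$ behave like $\mu$, except that a trial at time $T$ or later pays $1$ immediately and forever. The policy generates the same history in both environments. At all large $\tau\in F$ the list is expired, $V^\pi_\nu=\frac12$ and $V^*_\nu=1$. This proves (3), and Part 1 follows by taking $F=\mathbb N$.

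For Part 2, the failure of (1) gives rationals $a,\delta\in(0,1)$ such that $\Gamma_\tau>\delta\Gamma_{\lfloor a\tau\rfloor}$ for infinitely many $\tau$. This condition is equivalent to $(1-\delta)\Gamma_\tau>\delta(S_\tau-S_{\lfloor a\tau\rfloor})$, so it is c.e. Let $F$ be an infinite computable set of such $\tau$.

The Bellman inequality shows that $\Gamma_t\Delta_t$ is non-increasing along any play. For each $\tau$ in (3) we therefore have $\Delta_t\ge\delta/4$ throughout $\lfloor a\tau\rfloor\le t\le\tau$. The average gap has limit superior at least $(1-a)\delta/4$. ∎

## 5 Existence of Strong Asymptotically Optimal Policies

**Theorem 7.** *Let $\gamma$ be computable and maximal, or let $\gamma_t=2^{-K(t)}$.*

1. *There is a strongly asymptotically optimal policy.*
2. *There is a policy that is asymptotically optimal in mean.*

Most of the proof concerns a single known environment. We find an action sequence whose gap tends to zero and which performs every c.e. experiment that remains available forever. An agent following such a sequence for its current model either refutes the model or reaches a history after which the model is exactly right.

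We need two facts about discounting. Both are proved in the appendix.

**Lemma 8 (Delay Lemma).** *Let $\gamma$ be computable, rational-valued and maximal. If $\varphi:\mathbb N\to\mathbb N$ is computable and $\varphi(s)\to\infty$, then*

$$\gamma(\{s\ge t:\varphi(s)\le t\})=o(\Gamma_t).$$

Given a computable $f$ with $f(t)>t$, we may take $\varphi(s)=\min\{t:f(t)>s\}$ to obtain

$$S_{f(t)}-S_t=o(\Gamma_t).\tag{4}$$

Equation (4) is a known consequence of the limit theorem of Barmpalias and Lewis-Pye [BL17]. We also need the lemma when $\varphi$ has no computable rate of divergence.

**Lemma 9 (Approximation Lemma).** *Let $\gamma$ be as in Theorem 7 and let $\epsilon>0$. There is a computable, rational-valued, maximal discount function $\gamma'$ with $\sum_{s\ge t}|\gamma_s-\gamma'_s|\le\epsilon\Gamma_t$ for all large $t$.*

**Trees.** By a *tree* we mean a tree of finite strings in which every node has a finite non-empty list of children, computable from the node. A *path* is an infinite branch, and $P_t$ is the prefix of length $t$ of $P$. A reward function assigns a number $r(h)\in[0,1]$ to each node. For a node $g$ and a node or path $h\succeq g$, define

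$$m(g,h):=\sum_{|g|\le s<|h|}\gamma_s,\qquad R(g,h):=\sum_{|g|\le s<|h|}\gamma_s\,r(h_{s+1}),$$

where $h_{s+1}$ is the prefix of length $s+1$. Let $\Gamma(g):=\Gamma_{|g|}$ and $V^*(g):=\sup_{P\succeq g}R(g,P)/\Gamma(g)$.

**Definition 10 (Generic Path).** A path is *generic* if for every c.e. set $W$ of nodes, some prefix of the path belongs to $W$ or has no extension in $W$.

This is the usual notion of 1-genericity [Joc80].

For rational $u$, define the *surplus* of a node by

$$\Phi_u(g):=\sup_{h\succeq g}\,[R(g,h)-u\,m(g,h)],$$

where $h$ ranges over nodes. This is the stopping problem used to calibrate the Gittins index [Git79]. Directly from the definition,

$$0\le\Phi_u(g)\le(1+|u|)\Gamma(g),\qquad\Gamma(g)V^*(g)\le u\Gamma(g)+\Phi_u(g).\tag{5}$$

**Definition 11 (Leg).** Fix rationals $c<u$. For nodes $g\preceq h$, we write $g\to h$ and call the segment from $g$ to $h$ a *$(c,u)$-leg* if

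$$\Phi_u(k)\le R(k,h)-c\,m(k,h)\quad\text{whenever }g\preceq k\preceq h.\tag{6}$$

Taking $k=h$ gives $\Phi_u(h)=0$, so $V^*(h)\le u$. Since surplus is non-negative, every final part of a leg satisfies $R(k,h)\ge c\,m(k,h)$. It follows that $\to$ is transitive. If $\gamma$ and $r$ are computable, then $\Phi_u$ can be approximated from below, so the conditions $g\to h$ and $\Phi_c(h)=0$ are co-c.e.

The next lemma says that we can either continue arbitrarily far at the current level of value or descend to a lower level.

**Lemma 12 (Descent Lemma).** *Let $\gamma$ and $r$ be computable and rational-valued, with $\gamma$ maximal. Let $c<v<u$ be rationals, and let $\mathcal G$ be an infinite co-c.e. set of nodes on which $V^*\le v$. Then at least one of the following holds.*

*(a) Some $g\in\mathcal G$ satisfies $g\to h$ for infinitely many $h$.*

*(b) The co-c.e. set $\mathcal G':=\{h:\Phi_c(h)=0\text{ and }g\to h\text{ for some }g\in\mathcal G\}$ is infinite.*

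*Proof.* The set $\mathcal G'$ is co-c.e. because each node has finitely many prefixes. Suppose it is finite. By deleting finitely many nodes from $\mathcal G$ we may assume it is empty. We prove (a).

Put $\theta:=u-c$ and $b:=(u-v)/(2\theta)$. For nodes $k\preceq h$, define the *loss*

$$L(k,h):=\Phi_u(k)-\Phi_u(h)-R(k,h)+u\,m(k,h).$$

Loss is non-negative and additive along a path. When $\Phi_u(h)=0$, the inequality in (6) is equivalent to $L(k,h)\le\theta m(k,h)$.

If $\Phi_u(k)>0$, then $\Phi_u(k)$ is the maximum of $R(k,k')-u\,m(k,k')+\Phi_u(k')$ over the children $k'$ of $k$. Hence some child has zero loss. To *spend the surplus* means to take such steps until $\Phi_u=0$. This may take no steps or may continue forever.

*Step 1: a path through each $g\in\mathcal G$.* Put $k_0:=g$ and spend the surplus. If this stops, call the resulting node $k_1$. Then $k_0\to k_1$.

Suppose $k_i$ has been defined, with $i\ge1$ and $g\to k_i$. Then $\Phi_u(k_i)=0$, while $\Phi_c(k_i)>0$ because $\mathcal G'$ is empty. Let $h^*$ be a shortest extension of $k_i$ with $R(k_i,h^*)>c\,m(k_i,h^*)$. It satisfies

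$$L(k_i,h^*)\le u\,m(k_i,h^*)-R(k_i,h^*)<\theta m(k_i,h^*).$$

Let $h$ be the first node strictly after $k_i$ on the way to $h^*$ with $L(k_i,h)\le\theta m(k_i,h)$. Call the steps $s\in[|k_i|,|h|)$ the $i$th *block*. By the minimality of $h$ and the additivity of loss,

$$L(k,h)\le\theta m(k,h)\quad\text{whenever }k_i\preceq k\preceq h.$$

Now spend the surplus from $h$. If this stops, call the resulting node $k_{i+1}$. No further loss was incurred, so $k_i\to k_{i+1}$.

This produces a path $P$, which either has infinitely many blocks or ends in an infinite spending phase. Surplus tends to zero along $P$ by (5), so the total loss from $g$ is

$$\Phi_u(g)-R(g,P)+u\Gamma(g)\ge(u-v)\Gamma(g).$$

Only blocks incur loss, and each incurs at most $\theta$ times its weight. The blocks therefore have total weight at least $2b\,\Gamma(g)$.

*Step 2: certificates.* Fix enumerations of the complements of $\mathcal G$ and of the relation $\to$. A *certificate* for $s\in\mathbb N$ is any sequence of nodes $k_0\preceq k_1\prec\dots\prec k_n$, with $n\ge1$ and $|k_n|\le s$, satisfying the following conditions.

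- (C1) None of the statements $k_0\in\mathcal G$ and $k_{j-1}\to k_j$, for $1\le j\le n$, has been refuted by stage $s$.
- (C2) $b\,m(k_{j-1},k_j)\le S_{s+1}-S_{|k_j|}$ for $1\le j\le n$.
- (C3) $R(k_n,h)\le c\,m(k_n,h)$ for all $h\succeq k_n$ with $|h|\le s$.

Let $\varphi(s)$ be the least value of $|k_0|$ among the certificates for $s$, or $s$ if there are none. This function is computable.

Take $g\in\mathcal G$ and a step $s$ in the $i$th block of its path. The sequence $k_0,\dots,k_i$ from Step 1 satisfies (C1). It satisfies (C3) because $h^*$ was shortest and $s<|h^*|$.

For each $j$, the steps $s\ge|k_j|$ violating the $j$th inequality in (C2) have weight at most $b\,m(k_{j-1},k_j)$. Summing over $j$ gives at most $b\,\Gamma(g)$. All other block steps have certificates starting at $g$. Thus

$$\gamma(\{s\ge|g|:\varphi(s)\le|g|\})\ge b\,\Gamma(g)\quad\text{for all }g\in\mathcal G.$$

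Since $\mathcal G$ is infinite, Lemma 8 shows that $\varphi$ does not tend to infinity. Each level of the tree is finite, so a single node $k_0$ starts certificates for infinitely many $s$.

*Step 3: compactness.* Call $(k_0,\dots,k_n)$ *persistent* if it is an initial segment of a certificate for infinitely many $s$. We have found a persistent sequence $(k_0)$. By (C1), every persistent sequence really satisfies $k_0\in\mathcal G$ and $k_0\to\dots\to k_n$.

A persistent sequence cannot itself be a complete certificate for infinitely many $s$. Otherwise (C3) would give $\Phi_c(k_n)=0$, and then $k_n\in\mathcal G'$.

If a certificate continues with $k_{n+1}$, then (C2) gives

$$b\,m(k_n,k_{n+1})\le\Gamma(k_{n+1}).$$

As $|k_{n+1}|\to\infty$, the left side tends to $b\,\Gamma(k_n)>0$ and the right side to zero. So there are only finitely many possibilities for $k_{n+1}$, and one of them gives a longer persistent sequence.

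By induction we obtain an infinite chain $k_0\to k_1\to k_2\to\cdots$, strictly increasing from $k_1$ on. Transitivity gives (a). ∎

We now alternate experiments with applications of the descent lemma. An experiment may lower the attainable value considerably. However, we maintain an upper bound on that value whose increases are summable. The bound converges, so large drops occur only finitely often.

**Lemma 13 (Generic Optimal Paths).** *Let $\gamma$ be as in Theorem 7. Suppose the reward function $r$ on a tree is a uniform limit of computable rational-valued reward functions. Then there is a generic path $P$ with*

$$V^*(P_t)-R(P_t,P)/\Gamma_t\to0.$$

*Proof.* Let $W_1,W_2,\dots$ list the c.e. sets of nodes, and let $\epsilon_j:=2^{-j}$. For each $j\ge1$, choose a discount function from Lemma 9 and a computable rational-valued reward function, both with accuracy $\epsilon_j/3$. Write $m^j,R^j,V^{*j}$ for the corresponding quantities. For all sufficiently long $g$ and all nodes or paths $h\succeq g$,

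$$|m^j(g,h)-m(g,h)|\le\epsilon_j\Gamma(g),\quad|R^j(g,h)-R(g,h)|\le\epsilon_j\Gamma(g),\quad|V^{*j}(g)-V^*(g)|\le\epsilon_j.\tag{7}$$

Stage $j$ produces a rational $u_j\ge0$ and an infinite co-c.e. set $\mathcal F_j$ on which $V^*\le u_j+\epsilon_j$. Start with $u_0=1$ and let $\mathcal F_0$ be the whole tree. The construction need not be effective in $j$.

*The experiment of stage $j$.* Obtain $\mathcal F$ from $\mathcal F_{j-1}$ by deleting the nodes that are shorter than $j$ or too short for (7). There are two cases.

- Suppose infinitely many nodes of $\mathcal F$ have no extension in $W_j$. Keep only these, which leaves a co-c.e. set, and put $e(g):=g$.
- Otherwise delete the finitely many nodes with no extension in $W_j$. For each node $g$ of the tree, search simultaneously for an extension in $W_j$ and for confirmation that $g\notin\mathcal F$. One search succeeds. Let $e(g)$ be the extension if it is found first, and $g$ otherwise.

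In both cases $e$ is a total computable function with $e(g)\succeq g$. For $g\in\mathcal F$, the node $e(g)$ belongs to $W_j$ or has no extension in $W_j$.

The length of $e(g)$ is bounded by a computable function of $|g|$. Apply (4) to the $j$th discount function and use (7). After deleting finitely many more nodes,

$$m(g,e(g))\le2\epsilon_j\Gamma(g)\quad\text{for }g\in\mathcal F.\tag{8}$$

For any $g\preceq k$ we have $\Gamma(g)V^*(g)\ge\Gamma(k)V^*(k)$, and hence $V^*(k)\le V^*(g)+m(g,k)/\Gamma(g)$. Since $\epsilon_{j-1}=2\epsilon_j$, this gives

$$V^*(k)\le u_{j-1}+4\epsilon_j\quad\text{for }g\in\mathcal F\text{ and }g\preceq k\preceq e(g).\tag{9}$$

The set $\mathcal G_0:=e(\mathcal F)$ is infinite. It is co-c.e. because only the prefixes of a node can map to it. On $\mathcal G_0$ we have $V^{*j}\le v_0:=u_{j-1}+5\epsilon_j$.

*The descent of stage $j$.* Put $v_i:=v_0-i\epsilon_j$. Given $\mathcal G_i$, apply Lemma 12 to the $j$th approximation with

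$$(c,v,u)=(v_i-\epsilon_j,\ v_i,\ v_i+\epsilon_j).$$

If (b) holds, put $\mathcal G_{i+1}:=\mathcal G_i'$ and continue. By (5), $V^{*j}\le v_{i+1}$ on this set. Values are non-negative, so for some $i$ alternative (b) fails and (a) holds. Let $a_j\in\mathcal G_i$ be the node it provides, and set

$$u_j:=v_i+\epsilon_j,\qquad\mathcal F_j:=\{h:a_j\to h\}.$$

By (5) and (7), these have the required properties. This completes stage $j$.

*The path.* Tracing $a_j$ back through the sets $\mathcal G_i$ gives a node $g_j\in\mathcal F\subseteq\mathcal F_{j-1}$ such that finitely many legs lead from $e_j:=e(g_j)$ to $a_j$. One more leg leads to $g_{j+1}\in\mathcal F_j$. Since $|g_j|\ge j$, the nodes

$$g_1\preceq e_1\preceq g_2\preceq e_2\preceq\cdots$$

determine a path $P$. The nodes $e_j$ witness that it is generic. The segment from $e_j$ to $g_{j+1}$ is a concatenation of legs of stage $j$.

We have $0\le u_j\le u_{j-1}+6\epsilon_j$, so $u_j$ converges to some $u_\infty$. All thresholds $c,u$ of stage $j$ lie in $[u_j-2\epsilon_j,\,u_{j-1}+6\epsilon_j]$. Choose $\delta_j\to0$ with $\delta_j\ge\epsilon_j$, such that $u_{j-1}$ and all thresholds of stages $i\ge j$ are within $\delta_j$ of $u_\infty$. The implied constants below do not depend on the stage or the node.

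*Lower bound on the reward.* Let $g_j\preceq k\preceq g_{j+1}$. For $i\ge j$, suppose the part of the stage-$i$ legs lying after $k$ runs from $k'$ to $k''$. Summing (6) over these legs gives $R^i(k',k'')\ge(u_\infty-\delta_j)m^i(k',k'')$. A single application of (7) then gives

$$R(k',k'')\ge(u_\infty-\delta_j)m(k',k'')-O(\epsilon_i)\Gamma(k).$$

By (8), the part of the segment from $g_i$ to $e_i$ lying after $k$ has weight at most $2\epsilon_i\Gamma(k)$. This also holds when $k$ is inside that segment, since $1-\Gamma(e_i)/\Gamma(k)\le1-\Gamma(e_i)/\Gamma(g_i)$. Summing over $i\ge j$ yields

$$R(k,P)\ge(u_\infty-O(\delta_j))\,\Gamma(k).\tag{10}$$

*Upper bound on the optimal value.* If $g_j\preceq k\preceq e_j$, then (9) and (10) bound the gap at $k$ by $O(\delta_j)$. Otherwise $k$ lies on a $(c,u)$-leg of stage $j$, ending at some node $h$. Write $\Gamma^j$ for the tails of the $j$th discount function. By (5) and (6),

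$$\Gamma^j(k)V^{*j}(k)\le R^j(k,h)+u\,\Gamma^j(h)+(u-c)\,m^j(k,h).$$

Here $u-c=2\epsilon_j$. Applying (7), and then (10) at $h$, we obtain

$$\Gamma(k)V^*(k)\le R(k,h)+u_\infty\Gamma(h)+O(\delta_j)\Gamma(k)\le R(k,P)+O(\delta_j)\Gamma(k).$$

The gap is therefore $O(\delta_j)$ at every node between $g_j$ and $g_{j+1}$. ∎

It remains to turn paths into policies.

*Proof of Theorem 7, Part 1.* For $\mu\in\mathcal M$ and an action string $g$, consider the tree of prefixes and extensions of $g$, with the rewards of $\mu$. Let $P(\mu,g)$ be a path given by Lemma 13.

As in [LH11], the agent's model is the first environment consistent with its history. When it adopts a model $\mu$ after actions $g$, it follows $P(\mu,g)$ until $\mu$ is refuted.

Let $\nu$ be the true environment. The index of the model is non-decreasing and bounded by that of $\nu$. So there is a final model $\mu$, and the actions form a path $P=P(\mu,g)$.

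The set $W$ of nodes at which $\mu$ and $\nu$ give different percepts is c.e. No prefix of $P$ is in $W$, because $\mu$ is never refuted. By genericity, some prefix has no extension in $W$. From that prefix on, $\mu$ and $\nu$ agree under all actions and so have the same gaps. These tend to zero by Lemma 13. ∎

For stochastic environments we apply the same lemma to a tree whose paths are policies. Genericity then gives a form of merging of opinions [BD62] that holds for all continuations of the policy at once.

*Proof of Theorem 7, Part 2.* List $\mathcal M_{\rm st}$ as $\nu_1,\nu_2,\dots$. A node of length $t$ is a policy for the first $t$ steps, that is, a map $\mathcal X^{<t}\to\mathcal Y$. It determines the probability $p_i(z)$ in $\nu_i$ of each $z\in\mathcal X^t$. Give a node of length $t+1$ the reward $\sum_i2^{-i}\mathbf E_{\nu_i}r_t$. Truncating and rounding this sum shows that Lemma 13 applies. Let $\pi$ be the resulting path.

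Fix $i$ and $k$, and define the Hellinger affinity of a node of length $t$ by

$$\rho:=\sum_{z\in\mathcal X^t}\sqrt{p_i(z)p_k(z)}.$$

It is computable, and non-increasing under extension by the Cauchy–Schwarz inequality. Let $\pi_t$ denote the node of length $t$ on $\pi$. For rational $q<\lim_t\rho(\pi_t)$, the c.e. set $\{\rho<q\}$ contains no prefix of $\pi$. By genericity, all long prefixes have no extension in it. Hence

$$\rho(\pi_t)-\inf_{h\succeq\pi_t}\rho(h)\to0.\tag{11}$$

For $z\in\mathcal X^t$, compare the distributions of future percepts in $\nu_i$ and $\nu_k$ under a common continuation policy and finite horizon. Let $\alpha(z)$ be the infimum of their affinity and $d_{ik}(z)$ the supremum of their total variation distance, over all such policies and horizons.

Continuations can be chosen separately for each $z$ and extended to a common horizon. Therefore (11) says that

$$\sum_z\sqrt{p_i(z)p_k(z)}\,(1-\alpha(z))\to0.$$

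The standard inequality $d_{ik}\le\sqrt{2(1-\alpha)}$ and Cauchy–Schwarz give

$$\sum_z\sqrt{p_i(z)p_k(z)}\;d_{ik}(z)\to0.\tag{12}$$

Now fix $n$. For each $z\in\mathcal X^t$, let $k(z)$ maximise $p_k(z)$ over $k\le n$. Let $\pi'$ follow $\pi$ before time $t$ and act optimally for $\nu_{k(z)}$ after $z$. The values of any continuation in $\nu_i$ and $\nu_k$ differ by at most $d_{ik}(z)$. So for $i\le n$, (12) gives

$$\mathbf E_{\nu_i}\big[V^*_{\nu_i}-V^{\pi'}_{\nu_i}\big]\le2\sum_zp_i(z)\,d_{i,k(z)}(z)\le2\sum_{k\le n}\sum_z\sqrt{p_i(z)p_k(z)}\;d_{ik}(z)\to0,$$

where all values are taken at time $t$. Since $\pi'$ is a path through $\pi_t$, Lemma 13 also gives

$$\sum_i2^{-i}\,\mathbf E_{\nu_i}\big[V^{\pi'}_{\nu_i}-V^\pi_{\nu_i}\big]\le o(1).$$

Adding these bounds shows that $\limsup_t\sum_i2^{-i}\mathbf E_{\nu_i}\Delta_t\le2^{-n}$. As $n$ is arbitrary and gaps are non-negative, $\mathbf E_{\nu_i}\Delta_t\to0$ for every $i$. ∎

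## 6 Existence for Sublinear Horizons

The remaining case is close to known results. Lattimore [Lat13] obtains weak optimality under a sublinear horizon condition, and Sunehag and Hutter [SH15] use slowly growing model classes. We use the latter idea to give a short proof of the statement we need.

**Theorem 14.** *If the horizon is sublinear, then there is a weakly asymptotically optimal policy.*

*Proof.* Choose $p_t\to1$ slowly enough that $H_t(p_t)=o(t)$, and let $\lambda(t):=1+\max_{s\le t}H_s(p_s)$. Then $\lambda(t)=o(t)$ and $\Gamma_{t+\lambda(t)}/\Gamma_t\to0$. Choose a non-decreasing integer sequence $n(t)\to\infty$ with $n(t)\lambda(t)=o(t)$.

At each time $t$ when no experiment is running, the agent examines the consistent environments among $\mu_1,\dots,\mu_{n(t)}$. If two of them disagree on some sequence of at most $\lambda(t)$ further actions, it plays such a sequence as an experiment. Otherwise it takes an optimal action for the first consistent environment.

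Each experiment refutes one of the environments examined, so at most $n(2N)$ experiments begin before time $2N$. Call $t$ *bad* if $[t,t+\lambda(t))$ meets an experiment. For large $N$, at most $2n(2N)\lambda(2N)=o(N)$ times $t<N$ are bad.

Let $t$ be large and not bad. The model has stabilised at some $\mu$, and both $\mu$ and the true environment are among those examined. They agree on all sequences of $\lambda(t)$ further actions, and the agent acts optimally for $\mu$ during the next $\lambda(t)$ steps. Hence $\Delta_t\le2\Gamma_{t+\lambda(t)}/\Gamma_t$. The average gap therefore tends to zero. ∎

## 7 Discussion

**Summary.** Computable discount functions fall into three classes.

| Discount function | Example | Weak optimality | Strong optimality |
|---|---|---|---|
| Sublinear horizon | $2^{-t}$ | yes | no |
| Neither sublinear nor maximal | $1/((t+1)(t+2))$ | no | no |
| Maximal | increments of Chaitin's $\Omega$ | yes | yes |

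The classes are disjoint because, by (4), the horizon of a computable maximal discount function eventually exceeds every computable function.

**Consequences.** The effect of far-sightedness is not monotone. Increasing it first destroys weak optimality and finally makes even strong optimality possible. The impossibility theorem of [LH11] remains true when $\Gamma_0$ or $H_t(\frac14)$ is computable. Their conjecture that weak optimality fails for computable discounting with an infinitely often linear horizon holds exactly when $\Gamma_0$ is not random.

**Discounting.** The choice of discount function is usually regarded as a free parameter. Theorem 5 shows that requiring a deterministic strongly asymptotically optimal agent almost determines it: any two computable discount functions with this property have the same tails up to a constant factor. Theorem 7 shows that the universal discount has the property too.

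**Assumptions/Limitations.** Our policies are incomputable, as Part 2 of Theorem 8 in [LH11] requires. We give no rate of convergence. Optimality is measured from the agent's own history, so an agent that falls into a permanent trap still counts as optimal. In stochastic environments we prove convergence in mean only.

**Open Questions.**

1. Can Part 2 of Theorem 7 be strengthened to almost sure convergence?
2. Which other incomputable discount functions admit a strongly asymptotically optimal policy?
3. Can the policy in Part 1 of Theorem 7 be made limit computable?

## A Technical Proofs

*Proof of Lemma 4.* Suppose $\beta$ violates maximality, and rescale it so that $\sum_s\beta_s\le1$. For each $k$, put $t_0:=0$ and let $t_{i+1}$ be the least $t>t_i$, if there is one, with

$$\gamma([t_i,t))>2^{-k-1}\beta([t_i,t)).$$

For each $t$ examined during the search for $t_{i+1}$, enumerate the interval $(S_{t_i},\,S_{t_i}+2^{-k}\beta([t_i,t)))$ into $U_k$. This defines a Martin-Löf test.

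By minimality, $\gamma([t,t_{i+1}))>2^{-k-1}\beta([t,t_{i+1}))$ for all $t\in[t_i,t_{i+1})$. If all the $t_i$ existed, we would have $\sum_{s\ge t}\beta_s\le2^{k+1}\Gamma_t$ for every $t$, contrary to the choice of $\beta$. So there is a last $t_i$, and it satisfies

$$0<\Gamma_{t_i}\le2^{-k-1}\beta([t_i,\infty)).$$

Hence $\Gamma_0=S_{t_i}+\Gamma_{t_i}\in U_k$. This holds for every $k$, so $\Gamma_0$ is not random. ∎

The next proof is a porosity argument in the spirit of [BHMN14]. It uses the standard device of two dyadic grids shifted by one third.

*Proof of Lemma 8.* Replacing $\varphi(s)$ by $\min\{\varphi(s),s\}$ only enlarges the set, so assume $\varphi(s)\le s$. Put $\ell_s:=S_{s+1}-S_{\varphi(s)}$. This is a computable rational sequence with $\gamma_s\le\ell_s\to0$.

Suppose the lemma fails. Then for some rational $\epsilon\in(0,1)$ and infinitely many $t$, the set $\{s\ge t:\varphi(s)\le t\}$ has weight greater than $2\epsilon\Gamma_t$. Its members with $S_{s+1}-S_t\le\epsilon\Gamma_t$ have weight at most $\epsilon\Gamma_t$, and its other members have $\ell_s>\epsilon\Gamma_t$. For these $t$, therefore,

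$$\gamma(\{s\ge t:\ell_s>\epsilon\Gamma_t\})>\epsilon\Gamma_t.\tag{13}$$

For $a\in\{0,\frac13\}$, consider the grid of *cells* $a+[i2^{-n},(i+1)2^{-n})$, where $i\in\mathbb Z$ and $n\ge0$. For large $t$ choose $n$ with $3\Gamma_t<2^{-n}\le6\Gamma_t$. At level $n$, endpoints from different grids are at least $2^{-n}/3$ apart. So $[S_t,\Gamma_0]$ lies in a cell $I_t$ of one of the grids, with $|I_t|\le6\Gamma_t$. Fix a grid for which this happens for infinitely many $t$ satisfying (13), and call these $t$ *special*.

Put $\delta:=\epsilon/6$, and for a cell $I$ of this grid let

$$D(I):=\{s:S_s\in I\text{ and }\ell_s>\delta|I|\}.$$

For special $t$, (13) gives $\gamma(D(I_t)\cap[t,\infty))>\delta|I_t|$.

Let $A_0:=\mathbb N$. Given $A_k$, call a cell $I$ *$k$-heavy* if $\gamma(D(I)\cap A_k)>\delta|I|$, and define

$$A_{k+1}:=\{s\in A_k:\ S_s\in I\text{ and }\ell_s\le\delta|I|\text{ for some }k\text{-heavy cell }I\}.$$

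The sets $A_k$ are uniformly c.e. They are cofinite by induction. Indeed, take a special $t$ with $[t,\infty)\subseteq A_k$. Then $I_t$ is $k$-heavy and contains $S_s$ for all $s\ge t$, while $\ell_s\to0$.

Cells are nested or disjoint and have length at most $1$. So every $k$-heavy cell lies in a largest one, and these largest cells $J$ are disjoint. If $s\in A_{k+1}$ and $S_s\in J$, then the cell witnessing $s\in A_{k+1}$ lies in $J$, and so $\gamma_s\le\ell_s\le\delta|J|$. This has two consequences.

- The set $D(J)\cap A_k$, which has weight greater than $\delta|J|$, is contained in $A_k\setminus A_{k+1}$.
- The steps $s\in A_{k+1}$ with $S_s\in J$ have weight at most $2|J|$, since their disjoint intervals $[S_s,S_{s+1})$ lie in an interval of that length.

Summing over $J$ gives $\gamma(A_{k+1})\le\frac2\delta\gamma(A_k\setminus A_{k+1})$. Summing over $k$ gives

$$\sum_{k\ge1}\gamma(A_k)\le2\Gamma_0/\delta<\infty.$$

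Enumerate without repetition the pairs $(k,s)$ with $k\ge1$ and $s\in A_k$, at most one per stage and never before stage $s$. Let $\beta_n:=\gamma_s$ if $(k,s)$ appears at stage $n$, and $\beta_n:=0$ if no pair appears. Then $\beta$ is computable and summable. Since each $A_k$ is cofinite,

$$\frac1{\Gamma_t}\sum_{n\ge t}\beta_n\ \ge\ \sum_{k\ge1}\frac{\gamma(A_k\cap[t,\infty))}{\Gamma_t}\ \to\ \infty.$$

This contradicts maximality. ∎

*Proof of Lemma 9.* For computable maximal $\gamma$, use Lemma 3. Now let $\gamma_k=2^{-K(k)}$, and assume without loss of generality that $\epsilon\in(0,1)$ is rational.

The usual approximation of $\gamma_k$ from below starts at $0$ and increases finitely often. As in [BS11, Section 7], we split each term into these increments. List all increments effectively, at most one per stage, with increments of $\gamma_k$ appearing no earlier than stage $k$. If an increment of $\gamma_k$ appears at stage $n$, let $\eta_n$ be its size and put $\varphi(n):=k$. At other stages put $\eta_n:=0$ and $\varphi(n):=n$. Then $\eta$ and $\varphi$ are computable, and

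$$\varphi(n)\le n,\qquad\varphi(n)\to\infty,\qquad\gamma_k=\sum_{n:\varphi(n)=k}\eta_n.$$

Put $E_t:=\sum_{n\ge t}\eta_n$, so that $E_t\ge\Gamma_t$. By the coding theorem [LV08], every computable summable $\beta\ge0$ satisfies $\beta_k=O(2^{-K(k)})$. Hence $\gamma$ and $\eta$ are maximal. Lemma 8 applied to $\eta$ gives

$$E_t-\Gamma_t=\eta(\{n\ge t:\varphi(n)<t\})=o(E_t).$$

Choose $t_0$ such that $\Gamma_t>(1-\frac\epsilon2)E_t$ for all $t\ge t_0$. By search we obtain a computable sequence $t_0<t_1<\cdots$ with

$$\eta(\{n\in[t_i,t_{i+1}):\varphi(n)\ge t_i\})>(1-\tfrac\epsilon2)\,\eta([t_i,t_{i+1})).$$

For $k\in[t_i,t_{i+1})$, let $\gamma'_k$ be the sum of the increments of $\gamma_k$ appearing before stage $t_{i+1}$. For $k<t_0$, let $\gamma'_k:=0$. Then $\gamma'$ is computable and rational-valued, $\gamma'\le\gamma$, and its tails satisfy $\Gamma'_{t_i}\ge(1-\frac\epsilon2)E_{t_i}$.

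Let $f(t)$ be the first $t_i>t$. Equation (4) for $\eta$ gives $E_{f(t)}/E_t\to1$. So for all large $t$,

$$\Gamma'_t\ge(1-\tfrac\epsilon2)E_{f(t)}\ge(1-\epsilon)E_t\ge(1-\epsilon)\Gamma_t.$$

Thus $\gamma'$ is a maximal discount function, and $\sum_{s\ge t}|\gamma_s-\gamma'_s|=\Gamma_t-\Gamma'_t\le\epsilon\Gamma_t$ for all large $t$. ∎

## B Table of Notation

| Symbol | Description |
|---|---|
| $\gamma_t,\ \gamma(A)$ | Discount at time $t$; weight of a set of times |
| $S_t,\ \Gamma_t$ | Weight before time $t$; weight from time $t$ on |
| $H_t(p)$ | Effective horizon |
| $\mathcal M,\ \mathcal M_{\rm st}$ | Computable deterministic and stochastic environments |
| $\Delta_t$ | Gap between the optimal and actual value at time $t$ |
| $m(g,h),\ R(g,h)$ | Weight and discounted reward of the segment from $g$ to $h$ |
| $\Phi_u(g)$ | Supremum of the reward in excess of rate $u$ obtainable from $g$ |
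| $g\to h$ | The segment from $g$ to $h$ is a leg |
| $L(g,h)$ | Surplus lost between $g$ and $h$ |
| $K$ | Prefix Kolmogorov complexity |
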